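\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithmic}
\usepackage[ruled]{algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\rad}{\operatorname{rad}}

\title{\Large\bf Similar Neighbors Replace Good Conditioning: Optimal Linear Rates for Convex Optimization on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the minimization of a sum of convex functions over a network in which the Hessians of adjacent nodes agree up to given multiplicative factors. No bound on the curvature, or on how fast it varies, is assumed. We develop an exact counterpart of the Decentralized Approximate Newton (DEAN) method of Wei \emph{et al.} It uses link-wise step-sizes, exchanges vectors only, and converges at a linear rate determined by the graph and the similarity factors alone. We then prove that on every graph, once the factors are large, no protocol improves this rate by more than a graph-dependent constant, even with randomization, unlimited local computation, and messages of polynomial length. For a common factor $\sigma$, the optimal number of rounds is $\Theta(\sigma^{\rad}\log(1/\epsilon))$, where $\rad$ is the radius of the graph. On trees, on grids, and whenever the factors are at least twice the maximum degree, we determine the complexity up to a factor of the order of the diameter. Up to a logarithm, the lower bound already holds for logistic regression.
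\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, second-order methods, Hessian similarity, communication complexity
\end{IEEEkeywords}

\section{INTRODUCTION}

In sensor networks and in distributed learning, the data held by the nodes often vary gradually across the network. Adjacent nodes then have similar objective functions, although distant nodes may not, and every objective may be badly conditioned. Second-order methods are attractive here because a node can use its own curvature to cancel the ill-conditioning that it shares with its neighbors. This paper determines how much can be gained in this way.

Most linear convergence results for such problems fall into two groups. The first group uses absolute curvature bounds. It includes EXTRA \cite{extra}, the optimal dual methods in \cite{scaman}, and the methods for additively similar Hessians in \cite{tian}. It also includes the continuous-time Zero-Gradient-Sum (ZGS) algorithms \cite{zgs} and the Decentralized Approximate Newton (DEAN) methods of Wei, Qu, Wu, Wang, and Lu \cite{dean}. DEAN needs curvature bounds only on certain compact sets, but its proven rate depends on them, and its limit is inexact. Both \cite{zgs} and \cite{dean} attach a convex function to each link and mention the sum of the two adjacent objectives as a possible choice, without establishing an advantage for it.

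The second group uses one local objective as a preconditioner at a server, as in DANE \cite{dane} and SPAG \cite{spag}. The analysis rests on relative smoothness \cite{bbt,lfn} between that objective and the global one, and the accelerated rates involve further regularity of the preconditioner \cite{spag,inspag}. Recent analyses of decentralized mirror descent also impose regularity on a reference function shared by all nodes \cite{qiu}. To our knowledge, the best rate obtainable from multiplicative similarity between \emph{neighbors} alone has not been identified.

We answer this question in terms of an explicit quantity $K$, computed from the graph and the similarity factors. First, we show that an implicit form of DEAN, with link functions built from the adjacent objectives, converges to the exact optimum at a linear rate that involves no curvature constant. With step-sizes chosen locally, it needs $O(K\log(1/\epsilon))$ rounds, where the constant depends on the graph only. With a second choice of weights, it needs $O(\Delta K\log(1/\epsilon))$ rounds, where $\Delta$ is the diameter and the constant is absolute.

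Second, we prove a lower bound $\Omega(Q\log(1/\epsilon))$ for arbitrary protocols on $N$ nodes, valid once $Q$ exceeds an absolute constant. Here $K/N\le Q\le K$ on every graph, and $Q$ is within a constant factor of $K$ on several broad classes of graphs. For a common similarity factor $\sigma$, both bounds scale as $\sigma^{\rad}$. Hence, the link function proposed in \cite{zgs,dean} attains the best possible exponent on every network. Neither momentum nor the exchange of Hessians can lower it.

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:alg} derives the methods. Sections~\ref{sec:conv} and~\ref{sec:lower} give the upper and lower bounds. Section~\ref{sec:ex} evaluates them on standard networks, and Section~\ref{sec:concl} concludes. The appendix contains the proofs.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $t_+=\max\{t,0\}$. Inequalities between vectors are entrywise, and $A\preceq B$ means that $B-A$ is positive semidefinite. Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

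\section{Problem Formulation}\label{sec:prob}

\subsection{Preliminaries}

Let $\mathcal{G}=(\V,\mathcal{E})$ be a connected undirected graph with $\V=\{1,\ldots,N\}$, $N\ge2$. We write $\mathcal{N}_i$ for the set of neighbors of node $i$, $d_{\max}$ for the maximum degree, $\Delta$ for the diameter, and $\rad$ for the radius. Each link carries a factor $\sigma_{ij}=\sigma_{ji}\ge1$.

Let $\rho_{ij}$ be the smallest product of these factors along a path from $i$ to $j$, with $\rho_{ii}=1$. Let $h\le N-1$ be the least integer such that every $\rho_{ij}$ is attained by a path with at most $h$ links. Define
\begin{equation}\label{eq:K}
\lambda_i=\sum_{j\in\V}\rho_{ij},\qquad \xi_i=\sum_{j\in\V}\frac1{\rho_{ij}},\qquad K=\Bigl(\sum_{i\in\V}\frac1{\lambda_i}\Bigr)^{-1}.
\end{equation}
Since $\lambda_i\ge N$, we have $K\ge1$. If all the factors equal $\sigma$, then
\begin{equation}\label{eq:Krad}
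\sigma^{\rad}/N\le K\le N\sigma^{\rad}.
\end{equation}

\subsection{Optimization on Networked Systems}

Node $i$ holds $f_i:\R^n\to\R$, and all the nodes know a nonempty closed convex set $\X$, possibly $\R^n$. Their task is
\[
\min_{x\in\X}\;F(x)=\sum_{i\in\V}f_i(x).
\]

\begin{assumption}\label{as:f}
Every $f_i$ is twice continuously differentiable, has a positive definite Hessian at each point, and attains its minimum over $\X$.
\end{assumption}

\begin{assumption}\label{as:sim}
For all $i\in\V$, $j\in\mathcal{N}_i$, and $x\in\X$, we have $\nabla^2f_j(x)\preceq\sigma_{ij}\nabla^2f_i(x)$.
\end{assumption}

Assumption~\ref{as:sim} is invariant under affine changes of variable. It holds when $f_i$ is the expectation of a common convex loss under a distribution $P_i$, and $dP_j/dP_i\le\sigma_{ij}$ on the links. If $\X$ is compact, then Assumption~\ref{as:f} implies Assumption~\ref{as:sim} for some finite factors.

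Let $D_i(z,x)=f_i(z)-f_i(x)-\nabla f_i(x)^T(z-x)$. By Taylor's formula,
\begin{equation}\label{eq:breg}
0\le D_j(z,x)\le\rho_{ij}D_i(z,x),\qquad\forall z,x\in\X,\;\forall i,j\in\V.
\end{equation}
A strictly convex function that attains its minimum over $\X$ has bounded sublevel sets in $\X$. Thus $F$ has a unique minimizer $x^*$. We put $F^*=F(x^*)$ and measure the initial disagreement by
\[
V^0=F^*-\sum_{i\in\V}\min_{\X}f_i.
\]

\subsection{Communication Model}

In each round of a \emph{protocol}, every node sends a string of $B$ bits to each neighbor. The string is an arbitrary function of the node's objective, the messages it has received, and a shared random seed. After the last round, node $1$ outputs a point $\hat x$ in the same manner. In the \emph{all-to-all} variant, non-adjacent nodes may also exchange messages.

Finite messages require some numerical normalization. For $M\ge2$, let $\mathcal{F}(n,M)$ be the class of problems on $\X=\R^n$ that satisfy both assumptions together with
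\[
M^{-1}I\preceq\nabla^2f_i\preceq MI,\qquad\|\nabla f_i(0)\|\le M,\qquad V^0\le1.
\]
Fix the graph, the factors, and $\epsilon$. The \emph{round complexity} $R(\epsilon)$ is the least $R$ for which there is a polynomial $P$ with the following property. For all $n$ and $M$, some $R$-round protocol with $B\le P(n,\log M)$ achieves $F(\hat x)-F^*\le\epsilon$ with probability at least $1/2$ on each problem in $\mathcal{F}(n,M)$. Thus conditioning may affect the precision of the messages but not the number of rounds. Hessians and derivative tensors of any fixed order fit in one message.

\section{Exact DEAN Methods}\label{sec:alg}

Suppose first that $\X=\R^n$. DEAN starts each node at the minimizer of its own objective. With the step-sizes absorbed into the link functions $g_{ij}=g_{ji}$, its update is
\[
x_i^{k+1}=x_i^k+(\nabla^2f_i(x_i^k))^{-1}\sum_j\bigl(\nabla g_{ij}(x_j^k)-\nabla g_{ij}(x_i^k)\bigr).
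\]
This is one Newton step, taken from $x_i^k$, on the equation
\begin{equation}\label{eq:implicit}
\nabla f_i(x_i^{k+1})=\nabla f_i(x_i^k)+\sum_j\bigl(\nabla g_{ij}(x_j^k)-\nabla g_{ij}(x_i^k)\bigr).
\end{equation}
Solving \eqref{eq:implicit} exactly keeps the gradient sum at zero. When each $g_{ij}$ is a multiple of $\|x\|^2$, the result is a Fenchel dual gradient method \cite{wulu}. We take instead
\[
g_{ij}=a_{ij}f_j+a_{ji}f_i,\qquad a_{ij}\ge0.
\]
Symmetric weights give the link function $f_i+f_j$ of \cite{zgs,dean}. Algorithm~\ref{alg} implements this update without exchanging the objectives, and extends it to general $\X$ and to time-varying weights. If $\X=\R^n$, then $y_i^k=\nabla f_i(x_i^k)$ and the algorithm coincides with \eqref{eq:implicit}.

\begin{algorithm}[ht]
\caption{Exact DEAN}\label{alg}
\begin{algorithmic}[1]
\STATE Each node $i$ sets $y_i^0=0$ and $x_i^0=\arg\min_{\X}f_i$.
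\FOR{$k=0,1,\ldots$}
\STATE Node $i$ sends $x_i^k$ to every $j\ne i$ with $a_{ij}(k)>0$.
\STATE Node $j$ replies with $m_{ij}^k=a_{ij}(k)\bigl(y_j^k-\nabla f_j(x_i^k)\bigr)$.
\STATE Node $i$ sets $y_i^{k+1}=y_i^k+\sum_{j\ne i}(m_{ij}^k-m_{ji}^k)$.
\STATE Node $i$ computes $x_i^{k+1}=\arg\min_{x\in\X}\{f_i(x)-x^Ty_i^{k+1}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An iteration takes two exchanges of vectors and one local minimization. It therefore costs more computation than an iteration of DEAN. Our optimality claims concern communication rounds.

\section{Convergence Analysis}\label{sec:conv}

The gap between $f_i$ and its current affine lower model on $\X$ is
\[
u_i^k(z)=f_i(z)-f_i(x_i^k)-(z-x_i^k)^Ty_i^k.
\]
Let $u^k(z)\in\R^N$ collect these gaps, and let $V^k=\sum_iu_i^k(x^*)$. This agrees with the definition of $V^0$. For $\X=\R^n$, it is the Lyapunov function of \cite{zgs,dean}. Define the $N\times N$ matrix $A(k)$ by
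\[
A_{ij}(k)=a_{ij}(k)\quad(j\ne i),\qquad A_{ii}(k)=1-\sum_{j\ne i}\bigl(a_{ji}(k)+\rho_{ij}a_{ij}(k)\bigr).
\]

The usual analysis adds up disagreements along paths. This fails here, because Bregman divergences satisfy no triangle inequality. We show instead that the gap \emph{functions} dominate a linear averaging process. Combining affine lower models is an idea familiar from incremental methods such as MISO \cite{miso}.

\begin{lemma}[Comparison with linear averaging]\label{lem:comp}
Suppose Assumptions~\ref{as:f} and~\ref{as:sim} hold and every $A(k)$ has a positive diagonal. Then Algorithm~\ref{alg} is well defined, and there are nonnegative vectors $\delta^k\in\R^N$ such that
\begin{equation}\label{eq:comp}
V^{k+1}=V^k-\sum_i\delta_i^k,\qquad u^{k+1}(z)+\delta^k\ge A(k)u^k(z)\quad\forall z\in\X.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:comp}.\end{proof}

It follows that the rate is controlled by the Doeblin coefficient of a product of the matrices $A(k)$, which do not depend on the objectives.

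\begin{theorem}[Contraction without curvature bounds]\label{thm:doeblin}
Under the hypotheses of Lemma~\ref{lem:comp}, fix $k\ge0$ and $T\ge1$. Let $\gamma_i$ be the smallest entry in row $i$ of $A(k+T-1)\cdots A(k)$. Then
\[
V^{k+T}+\sum_i\gamma_i\bigl(F(x_i^{k+T})-F^*\bigr)\le\Bigl(1-\sum_i\gamma_i\Bigr)V^k.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

We apply this to two choices of constant weights, each with its own parameters $T$ and $\chi$.
\begin{itemize}
\item \emph{Local weights:} $a_{ij}=1/(4\sigma_{ij}\max\{|\mathcal{N}_i|,|\mathcal{N}_j|\})$ on the links, and $a_{ij}=0$ elsewhere. Here $T=h$ and $\chi=(4d_{\max})^h$.
\item \emph{All-pairs weights:} $a_{ij}=1/(2\lambda_i)$ for all $j\ne i$. Here $T=1$ and $\chi=2$.
\end{itemize}
The local weights need no global information, and an iteration takes two rounds. With the all-pairs weights, an iteration takes $2\Delta$ rounds by flooding, with at most $N^2$ vectors per message.

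\begin{theorem}[Linear convergence rate]\label{thm:rate}
Suppose Assumptions~\ref{as:f} and~\ref{as:sim} hold. For either choice of weights and all $k\ge0$,
\begin{equation}\label{eq:rate}
V^{k+T}+\frac1\chi\sum_i\frac{F(x_i^{k+T})-F^*}{\lambda_i}\le\Bigl(1-\frac1{\chi K}\Bigr)V^k.
\end{equation}
Every $x_i^k$ converges linearly to $x^*$. Moreover, for $\epsilon\in(0,1)$, $m=\lceil\chi K\rceil$, and $s=m\lceil\ln(1/\epsilon)\rceil$, the point
\[
\hat x=\frac1m\sum_{t=s+1}^{s+m}\sum_i\frac K{\lambda_i}\,x_i^{tT}
\]
satisfies $F(\hat x)-F^*\le\epsilon V^0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

\begin{remark}\label{rem:tv}
The local weights tolerate link failures. Suppose they are set to zero on inactive links, and each link is active at least once in any $W$ consecutive iterations. Then Theorem~\ref{thm:rate} holds with $T=hW$ and $\chi=(4d_{\max})^{hW}$.
\end{remark}

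\section{Lower Bounds and Optimality}\label{sec:lower}

Call a positive vector $p\in\R^N$ a \emph{profile} if $p_j\le\sigma_{ij}p_i$ for all $i\in\V$ and $j\in\mathcal{N}_i$. A profile is an admissible way of spreading one convex term over the nodes. If two profiles agree on a set $S$, then the nodes in $S$ cannot tell which one is in use. For nonempty $S\subseteq\V$, define
\[
\cost(S)=\min\Bigl\{\frac{\sum_iq_i}{\sum_ip_i}:\;p\ge q\text{ are profiles that agree on }S\Bigr\}.
\]
The minimum exists by compactness, after normalizing $\sum_ip_i=1$. Let
\[
\frac1Q=\min\Bigl\{\sum_{l=1}^L\cost(S_l):\;S_1,\ldots,S_L\text{ is a partition of }\V\Bigr\}.
\]

\begin{lemma}[Relation between $Q$ and $K$]\label{lem:Q}
On every graph, $K/N\le K/\max_i\xi_i\le Q\le K$. Moreover, $Q\ge K/6$ on trees, on complete graphs with a common factor, and whenever all $\sigma_{ij}\ge2d_{\max}$. On a $D$-dimensional grid or torus with all $\sigma_{ij}\ge2$, we have $Q\ge K/3^D$.
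\end{lemma}
\begin{proof}See Appendix~\ref{app:Q}.\end{proof}

In the following statements, $c_0$ and $C_0$ are suitable positive absolute constants.

\begin{theorem}[Lower bound for arbitrary protocols]\label{thm:lower}
Let $Q\ge C_0$ and $0<\epsilon\le10^{-6}$. Let $B\ge1$ and $R\ge0$ be integers with
\[
R+1\le c_0Q\ln(1/\epsilon).
\]
Then there is a finite family of problems in $\mathcal{F}(n,M)$ such that every $R$-round all-to-all protocol with $B$-bit messages has $F(\hat x)-F^*>\epsilon$ with probability at least $3/4$ on some member of the family. The dimension $n$ is bounded by a polynomial in $N$, $R+1$, and $\log(2B)$, and $\log M=O(n+\log(N/\epsilon))$.
\end{theorem}

\begin{theorem}[Logistic regression]\label{thm:logistic}
If, in addition, $(R+1)\ln(2(R+1)NB)\le c_0Q\ln(1/\epsilon)$, then the family in Theorem~\ref{thm:lower} can be taken of the form
\[
f_i(x)=\sum_kw_{ik}\ln\bigl(1+\exp(b_k^Tx+o_k)\bigr)+\frac\mu2\|x\|^2.
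\]
The samples $(b_k,o_k)$ are known to all the nodes. Only the weights are private, and $0<w_{jk}\le\sigma_{ij}w_{ik}$ on the links.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:logistic}]See Appendices~\ref{app:pointer}--\ref{app:lower}.\end{proof}

The proof hides a path in an exponentially large tree, so the number of samples in Theorem~\ref{thm:logistic} is also exponential. Each level is hidden from one group $S_l$ and may be known to all the other nodes. Hiding it attenuates the influence of the later levels by a factor $1-O(\cost(S_l))$, and one hidden level per group holds the network back by one round. Combining the bounds gives the main result.

\begin{theorem}[Round complexity]\label{thm:main}
If $Q\ge C_0$ and $0<\epsilon\le10^{-6}$, then
\[
c_0Q\ln(1/\epsilon)-1\le R(\epsilon)\le C_0\Delta K\ln(1/\epsilon).
\]
In the all-to-all variant, the same bounds hold without the factor $\Delta$.

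In particular, on every fixed graph, $R(\epsilon)=\Theta(K\ln(1/\epsilon))$ once $K$ is large enough, with constants that depend on the graph only. For a common factor $\sigma$ that is large enough,
\[
R(\epsilon)=\Theta\bigl(\sigma^{\rad}\ln(1/\epsilon)\bigr).
\]
Algorithm~\ref{alg} with the local weights attains these orders.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsection{Comparison with Existing Results}

\begin{table}[tb]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Method & Network & Properties of the objectives in the rate & Solution\\\hline
DEAN \cite{dean} & general & local curvature bounds & inexact\\\hline
EXTRA \cite{extra}, MSDA \cite{scaman} & general & global curvature bounds & exact\\\hline
Accelerated SONATA \cite{tian} & general & additive similarity and curvature bounds & exact\\\hline
Preconditioned gradient \cite{dane,lfn} & server & relative condition number & exact\\\hline
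SPAG \cite{spag} & server & relative condition number and a regularity gain & exact\\\hline
Exact DEAN & general & similarity factors on the links & exact\\\hline
\end{tabular}
\vspace{0.08in}
\caption{Quantities that enter the linear rates.}\label{tab:comp}
\end{table}

Table~\ref{tab:comp} lists what the known rates depend on. Unlike the results in \cite{dean}, Theorem~\ref{thm:rate} needs neither Lipschitz Hessians nor coercivity of the Lyapunov function.

The closest earlier upper bound uses a single $f_i$ as a preconditioner. Since $\xi_i\nabla^2f_i\preceq\nabla^2F\preceq\lambda_i\nabla^2f_i$, the analysis in \cite{lfn} gives the contraction factor $1-1/\kappa$, where $\kappa=\min_i\lambda_i/\xi_i$. The inequality $\lambda_j\le\rho_{ij}\lambda_i$ yields $K\le\kappa$, and the ratio $\kappa/K$ can be of order $N$ (Section~\ref{sec:ex}). For quadratic objectives, preconditioned conjugate gradients reduce $\kappa$ to $\sqrt\kappa$, as in \cite{disco}. Theorem~\ref{thm:main} shows that this halving of the exponent does not extend to general objectives.

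The multi-round lower bounds in \cite{as,scaman} restrict the iterates by span conditions, and in the smooth case they are of square-root order. Dragomir \emph{et al.} \cite{dragomir} rule out acceleration for Bregman first-order methods, and Aguirre and Ostrovskii \cite{ao} do so for first-order methods with the entropy as reference function. Those bounds concern oracle calls and do not apply to nodes that know their objectives completely.

We borrow from \cite{dragomir} the idea of working near a nonsmooth limit. Pointer chasing has been used to prove round lower bounds for linear programming \cite{akz}, and nearly orthogonal vectors have been used to pack exponentially many pieces into a convex function \cite{feldman}. Our communication lemma is a version of a theorem of Viola and Wigderson \cite{vw}.

\section{Examples}\label{sec:ex}

Table~\ref{tab:ex} evaluates $K$ and $\kappa$ from \eqref{eq:K} for a common factor $\sigma\ge2$. In every row, Lemma~\ref{lem:Q} gives $Q\ge K/6$. Hence, for large $K$, the all-to-all complexity is $K\ln(1/\epsilon)$ up to absolute constants.

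\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Graph & $K$ & $\kappa$ (single preconditioner)\\\hline
Complete & $\sigma$ & $\sigma\min\{\sigma,N\}$\\\hline
Star & $\sigma\min\{\sigma,N\}$ & $\sigma\min\{\sigma,N\}$\\\hline
Path & $\sigma^{\lfloor N/2\rfloor}$ & $\sigma^{\lfloor N/2\rfloor}$\\\hline
Ring & $\sigma^{\lfloor N/2\rfloor}/N$ & $\sigma^{\lfloor N/2\rfloor}$\\\hline
\end{tabular}
\vspace{0.08in}
\caption{Values for $N\ge3$, up to absolute constants.}\label{tab:ex}
\end{table}

The ring shows why the lower bound needs many groups. If $|S|\ge N/2$, then every node is within $\lceil N/4\rceil$ links of $S$, so that $\cost(S)\ge\sigma^{-\lceil N/4\rceil}/N$. A partition into two groups therefore certifies only about half of the true exponent.

\section{Conclusion}\label{sec:concl}

Multiplicative similarity between neighboring Hessians suffices for exact linear convergence at a rate that is independent of conditioning. On every graph, the implicit form of DEAN has the optimal dependence on large similarity factors, and for a common factor the exponent is the radius.

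Three questions about the graph-dependent constants remain open. We do not know which of $Q$ and $K$, if either, is the correct quantity when they differ. The factor $\Delta$ for relaying is not matched by our lower bound. Finally, our constant for the local weights is exponential in $h$ and may be improvable.

\appendix

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

The messages cancel in the sum of the updates, so $\sum_iy_i^k=0$ for all $k$. Suppose that the $x_i^k$ exist, and drop the index $k$. Optimality of $x_i$ gives $(\nabla f_i(x_i)-y_i)^T(z-x_i)\ge0$ for $z\in\X$. Hence
\begin{equation}\label{eq:uD}
u_i(z)\ge D_i(z,x_i)\ge0,\qquad\forall z\in\X.
\end{equation}
Define
\[
w_i(z)=u_i(z)+\sum_{j\ne i}a_{ij}\bigl(u_j(z)-D_j(z,x_i)\bigr)-\sum_{j\ne i}a_{ji}\bigl(u_i(z)-D_i(z,x_j)\bigr).
\]
The function $a_{ij}(u_j-D_j(\cdot,x_i))$ is affine, with gradient $-m_{ij}$. Therefore $w_i(z)$ differs from $f_i(z)-z^Ty_i^{k+1}$ by a constant. Exchanging the indices in the second sum also shows that $\sum_iw_i=\sum_iu_i$.

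By \eqref{eq:breg} and \eqref{eq:uD}, $D_j(z,x_i)\le\rho_{ij}u_i(z)$ on $\X$. Since $D_i(z,x_j)\ge0$, we obtain
\[
w_i(z)\ge[Au(z)]_i\ge A_{ii}u_i(z)\ge0,\qquad\forall z\in\X.
\]
The function $u_i$ is strictly convex and attains its minimum over $\X$, so its sublevel sets in $\X$ are bounded. Because $A_{ii}>0$, so are those of $w_i$. Thus $x_i^{k+1}$ exists and is unique.

Set $\delta_i^k=\min_{\X}w_i\ge0$. Then $u_i^{k+1}=w_i-\delta_i^k$, which gives the inequality in \eqref{eq:comp}. Summing this identity over $i$ at $z=x^*$ gives the equality.

\subsection{Proofs of Theorems~\ref{thm:doeblin} and~\ref{thm:rate}}\label{app:rate}

Since $\sum_jy_j^k=0$,
\begin{equation}\label{eq:sumu}
\sum_ju_j^k(z)=V^k+F(z)-F^*.
\end{equation}
Let $\Pi_t=A(k+T-1)\cdots A(t)$, with $\Pi_{k+T}=I$. The matrices are nonnegative, so iterating \eqref{eq:comp} yields
\[
u^{k+T}(z)+\sum_{t=k}^{k+T-1}\Pi_{t+1}\delta^t\ge\Pi_ku^k(z),\qquad\forall z\in\X.
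\]
Take entry $i$ at $z=x_i^{k+T}$, where $u_i^{k+T}$ vanishes. By \eqref{eq:uD} and \eqref{eq:sumu},
\[
\sum_{t=k}^{k+T-1}[\Pi_{t+1}\delta^t]_i\ge\gamma_i\bigl(V^k+F(x_i^{k+T})-F^*\bigr).
\]
Column $j$ of $A(t)$ sums to $1-\sum_{i\ne j}\rho_{ji}a_{ji}(t)\le1$, so each $\Pi_t$ has column sums at most $1$. Summed over $i$, the left-hand side is therefore at most $\sum_{t,j}\delta_j^t=V^k-V^{k+T}$. This proves Theorem~\ref{thm:doeblin}.

For \eqref{eq:rate}, it suffices to show that the diagonals are positive and that $\gamma_i\ge1/(\chi\lambda_i)$.

With the local weights, $A_{ii}\ge1-\sum_{j\in\mathcal{N}_i}2\sigma_{ij}a_{ij}\ge1/2$, and $A_{ij}\ge1/(4d_{\max}\sigma_{ij})$ on the links. Follow a path from $j$ to $i$ that attains $\rho_{ij}$ with at most $h$ links, and use diagonal entries in the remaining steps. This gives
\[
[\Pi_k]_{ij}\ge(4d_{\max})^{-T}/\rho_{ij}\ge1/(\chi\lambda_i).
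\]
For Remark~\ref{rem:tv}, cross one link of the path in each window of $W$ iterations and apply the same estimate.

With the all-pairs weights, the off-diagonal entries of row $i$ equal $1/(2\lambda_i)$. Since $K\ge1$,
\[
A_{ii}=1-\Bigl(\frac1{2K}-\frac1{2\lambda_i}\Bigr)-\frac{\lambda_i-1}{2\lambda_i}\ge\frac1{\lambda_i}.
\]
This proves \eqref{eq:rate} in both cases.

Consequently, $V^k$ and $F(x_i^k)-F^*$ tend to zero linearly. So does $\|x_i^k-x^*\|$, because $F$ is strongly convex on each of its compact sublevel sets in $\X$. Finally, $V^{sT}\le\epsilon V^0$. Summing \eqref{eq:rate} over $k=sT,(s+1)T,\ldots,(s+m-1)T$ and using the convexity of $F$ gives
\[
F(\hat x)-F^*\le\frac{\chi K}mV^{sT}\le\epsilon V^0.
\]

\subsection{Proof of Lemma~\ref{lem:Q}}\label{app:Q}

Every profile satisfies $\sum_jp_j\le\lambda_ip_i$ for all $i$. Hence $\cost(S)\ge\sum_{i\in S}1/\lambda_i$, and so $Q\le K$.

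For $S=\{i\}$, the profiles $p_j=\rho_{ij}$ and $q_j=1/\rho_{ij}$ give $\cost(S)\le\xi_i/\lambda_i$. The partition into singletons then yields $Q\ge K/\max_i\xi_i\ge K/N$. If all $\sigma_{ij}\ge2d_{\max}$, then $\xi_i\le\sum_{k\ge0}2^{-k}=2$. On a grid or torus with all $\sigma_{ij}\ge2$, we have $\xi_i\le(\sum_{k\in\mathbb{Z}}2^{-|k|})^D=3^D$.

On a complete graph with a common factor, split $\V$ into two parts of size at least $N/3$. For either part $S$, take $q\equiv1$, and take $p=1$ on $S$ and $p=\sigma$ elsewhere. Then $\cost(S)\le3/\sigma$, so $Q\ge\sigma/6\ge K/6$.

For a tree, consider the metric tree with link lengths $\ln\sigma_{ij}$, and let $d$ be its distance. Let the point $v$, possibly interior to a link, minimize $\lambda(v)=\sum_je^{d(v,j)}$. Give node $j$ the weight $e^{d(v,j)}$. The derivative of $\lambda$ into a branch at $v$ is $\lambda(v)$ minus twice the weight of that branch. Each branch thus weighs at most $\lambda(v)/2$. Treat each node located at $v$ as a further branch, of weight $1\le\lambda(v)/2$. By repeatedly merging the two lightest groups, arrange the branches into at most three groups, each of weight at most $\lambda(v)/2$.

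For such a group $S$, let $q_j=e^{-d(v,j)}$ for all $j$. Let $p_j=q_j$ on $S$ and $p_j=e^{d(v,j)}$ elsewhere. Both are profiles, and $\sum_jp_j\ge\lambda(v)/2$. Since $\lambda_j\le e^{d(v,j)}\lambda(v)$,
\[
\frac1Q\le\frac6{\lambda(v)}\sum_je^{-d(v,j)}\le\sum_j\frac6{\lambda_j}=\frac6K.
\]

\subsection{A Pointer-Jumping Lemma}\label{app:pointer}

Give each internal vertex of the complete $b$-ary tree of depth $T$ an independent uniform label that selects one of its children. The labels at depth $t-1$ form \emph{level} $t$. Following the labels from the root traces a path.

Players $1,\ldots,T$ act once each, in this order. Player $t$ sees all earlier messages and all labels outside level $t$. Each of the first $T-1$ players writes $C\ge1$ bits, and player $T$ guesses the last label on the path.

\begin{lemma}\label{lem:pointer}
If $b\ge100T^2C$, then the guess is correct with probability less than $1/4$, even with shared randomness.
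\end{lemma}

The induction over many trees follows \cite{vw}. We give a full proof because we need $b$ to be polynomial in $T$.

\begin{proof}
Consider the same game on $m$ independent trees of depth $k$, with messages of $Cm$ bits and one guess per tree. Let $X$ be the number of correct guesses, and let $W_k(m)$ be the maximum of $\mathbb{E}\,2^X$ over deterministic strategies. By averaging, shared randomness cannot exceed this value. Put $\Lambda_k=\sup_mm^{-1}\ln W_k(m)$. For $k=1$ the player sees nothing, so $W_1(m)=(1+1/b)^m$ and $\Lambda_1\le1/b$.

Let $k\ge2$, and fix an optimal strategy. Draw the labels below the roots once. Draw $r$ independent copies of the $m$ root labels, and let $X_j$ be the score in copy $j$. Conditioning on the lower labels and applying Jensen's inequality,
\[
W_k(m)^r\le\mathbb{E}\,2^{X_1+\cdots+X_r}.
\]
The first message is the same in all the copies, because it does not depend on the root labels. Let $X_j^\mu$ be the score when this message is replaced by a fixed string $\mu$. Then
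\[
2^{\sum_jX_j}\le\sum_{\mu\in\{0,1\}^{Cm}}2^{\sum_jX_j^\mu}.
\]

Call $(j,i)$ a repeat if the label of root $i$ in copy $j$ already occurred at that root in an earlier copy, and let $Y$ be the number of repeats. Given the preceding draws, each pair is a repeat with probability at most $r/b$. Thus $\mathbb{E}\,2^Y\le(1+r/b)^{rm}$.

Now fix $\mu$ and all the root labels. We build a strategy for $rm$ trees of depth $k-1$, indexed by the pairs $(j,i)$. If $(j,i)$ is not a repeat, place tree $(j,i)$ at the child of root $i$ that is selected in copy $j$. Fill the unselected subtrees with shared random labels. Players $2,\ldots,k$ simulate all $r$ copies, which takes $Crm$ bits per message. For tree $(j,i)$, the last player outputs the guess that copy $j$ makes for tree $i$.

The simulated lower labels are uniform, and the score of this strategy is at least $\sum_jX_j^\mu-Y$. Averaging over the root labels and summing over $\mu$, we get
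\[
W_k(m)^r\le2^{Cm}(1+r/b)^{rm}\,W_{k-1}(rm).
\]
Hence $\Lambda_k\le\Lambda_{k-1}+C/r+r/b$. The choice $r=10TC$ gives $\Lambda_T\le1/5$. For $m=1$, this means that $1+\Pr(X=1)\le e^{1/5}<5/4$.
\end{proof}

\subsection{A Convex Junction}\label{app:junction}

Each vertex of the tree will carry a convex function $\varphi_e(s,w)$ that forces $w$ toward its label $e$ when the incoming signal $s$ equals $1$. The label will be concealed by a function $H$ whose curvature dominates that of every $\varphi_e$. The essential point is that the bounds on $H$ do not depend on the number of labels.

\begin{lemma}\label{lem:junction}
Let $\theta\in(0,1]$, $\eta=\theta/30$, and $C_1=4000$. Let $\mathcal{C}\subset\R^m$ be a finite set of unit vectors with $|e^Te'|\le1/10$ for distinct $e,e'\in\mathcal{C}$. There are nonnegative $O(1)$-Lipschitz functions $H$ and $\varphi_e$, $e\in\mathcal{C}$, on $\R\times\R^m$ such that:
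\begin{enumerate}
\item[(J1)] $\varphi_e$ and $H-\varphi_e$ are convex;
\item[(J2)] $\varphi_e(1,e)=0$ and $\varphi_e(s,w)\ge(1-e^Tw)-(1+3\theta)(1-s)$;
\item[(J3)] $H(1,e)\le C_1$ and $H(s,w)\ge H(1,e)-C_1\bigl((1-s)_++(1-e^Tw)_+\bigr)$;
\item[(J4)] $\varphi_e(s,w)=H(s,w)=0$ whenever $|s|\le\eta$ and $\|w\|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct positively homogeneous functions of $Y=(s,w,\tau)\in\R^{m+2}$ and then restrict them to the hyperplane $\tau=\theta(1-s)$.

Let $\omega(t)=(1-|t-3|)_+$, a probability density on $[2,4]$ with mean $3$. For $(u,\tau)\in\R^m\times\R$ and $r=\|(u,\tau)\|$, define
\[
G(u,\tau)=\int(r-t\tau)_+\,\omega(t)\,dt.
\]
This function is convex and positively homogeneous. It vanishes where $r\le2\tau$, and
\begin{equation}\label{eq:G}
(r-3\tau)_+\le G\le r+3|\tau|.
\end{equation}
Where $r>4\tau$, we have $G=r-3\tau$. Where $\tau>0$, we have $G=\tau\psi(r/\tau)$ with $0\le\psi'\le1$ and $\psi''=\omega$. So $G$ is twice continuously differentiable away from the origin. Along a unit direction, its second derivative is at most $1/r$ in the first region. In the second region it equals
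\[
\psi'(r/\tau)\,\ddot r+\frac{\omega(r/\tau)}\tau\Bigl(\dot r-\frac r\tau\dot\tau\Bigr)^2\le\frac1r+\frac4r\cdot25=\frac{101}r.
\]

Put $\varphi_e(Y)=G(w-se,\tau)$ and $r_e(Y)=\|(w-se,\tau)\|\le\sqrt2\|Y\|$. On the open set $U_e=\{Y:r_e(Y)>\|Y\|/10\}$, we have $\nabla^2\varphi_e\preceq(2020/\|Y\|)I$. Homogeneity gives $\nabla^2\varphi_e(Y)Y=0$, and therefore
\[
\nabla^2\varphi_e(Y)\preceq\frac{2020}{\|Y\|}\Bigl(I-\frac{YY^T}{\|Y\|^2}\Bigr)=2020\,\nabla^2\|Y\|.
\]
Thus $2020\|Y\|-\varphi_e$ is locally convex on $U_e$. Define
\[
P_e(Y)=\varphi_e(Y)+5|e^Tw|+2020\,(\|Y\|-1.2\tau),\qquad H=\max\Bigl\{0,\;\max_{e\in\mathcal{C}}P_e\Bigr\}.
\]
We claim that
\begin{equation}\label{eq:active}
Y\ne0,\;Y\notin U_e\quad\Longrightarrow\quad P_e(Y)>P_{e'}(Y)\quad\forall e'\ne e.
\end{equation}
Scale so that $\|Y\|=1$. Then $\|Y-s(1,e,0)\|\le0.1$, so $|s|\ge0.9/\sqrt2$ and $|\tau|\le0.1$. Hence
\[
5\bigl(|e^Tw|-|e'^Tw|\bigr)\ge5(0.9|s|-0.2)>1.8.
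\]
On the other hand, \eqref{eq:G} gives $\varphi_{e'}(Y)\le\sqrt2+0.3<1.8$. This proves \eqref{eq:active}.

Fix $e$ and $Y\ne0$. Near $Y$, the function $H$ is the maximum of the pieces that are active at $Y$. After subtracting $\varphi_e$, each of them is convex near $Y$:
\begin{itemize}
\item The function $P_e-\varphi_e$ is convex everywhere.
\item If $P_{e'}$ is active for some $e'\ne e$, then $Y\in U_e$ by \eqref{eq:active}, so $P_{e'}-\varphi_e$ is convex near $Y$.
\item If the zero piece is active, then $\|Y\|\le1.2\tau$. Hence $r_e(Y)<2\tau$, and $\varphi_e$ vanishes near $Y$.
\end{itemize}
So $H-\varphi_e$ is convex on every segment that avoids the origin, and by continuity it is convex everywhere. Restriction to $\tau=\theta(1-s)$ gives (J1).

Property (J2) follows from \eqref{eq:G} and $\|w-se\|\ge s-e^Tw$. For (J3), \eqref{eq:active} at $Y=(1,e,0)$ gives $H(1,e)=5+2020\sqrt2$. Since $\|Y\|\ge(s+e^Tw)/\sqrt2$,
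\[
H(s,w)\ge H(1,e)-\Bigl(5+\frac{2020}{\sqrt2}\Bigr)(1-e^Tw)-2020\Bigl(\frac1{\sqrt2}+1.2\theta\Bigr)(1-s),
\]
and both coefficients lie in $[0,C_1]$. Under the hypothesis of (J4), $\|(s,w)\|\le\tau/10$. Then every $\varphi_e$ vanishes, and $P_e\le0.5\tau-2020\cdot0.19\tau<0$.
\end{proof}

For two labels there is a simpler junction. Take $m=1$, $\mathcal{C}=\{-1,1\}$, and
\begin{equation}\label{eq:binary}
\varphi_e(s,w)=\bigl(s-ew-3\theta(1-s)\bigr)_+,\qquad H=\varphi_1+\varphi_{-1}.
\end{equation}
Properties (J1), (J2), and (J4) are immediate, and (J4) also holds for $s=-1$, $|w|\le\eta$. Property (J3) follows from $H(1,e)=2$ and $H\ge\varphi_{-e}\ge2-(1-ew)-(1+3\theta)(1-s)$.

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:logistic}}\label{app:lower}

\emph{Step 1: Parameters.} Take $C_0\ge4C_1$. Let $S_1,\ldots,S_L$ be a partition that attains $1/Q$, numbered so that $1\in S_L$. For each group, take profiles $p\ge q$ that attain its cost, scaled so that $\sum_i(p_i-q_i)=1$. As $\cost(S_l)\le1/2$, they satisfy $\sum_iq_i\le2\cost(S_l)$.

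Let $T=(R+1)L$, and let $b$ be the least power of two with $b\ge100T^2N^2B$. Consider the labeled tree of Appendix~\ref{app:pointer}. Assign its levels cyclically to the groups $S_1,\ldots,S_L$.

Set $\ell=1$ for Theorem~\ref{thm:lower} and $\ell=\log_2b$ for Theorem~\ref{thm:logistic}. Put $J=\ell T$, $\theta=1/J$, and $\eta=\theta/30$. By Hoeffding's inequality for random sign vectors, for every $k\ge2$ there are $k$ unit vectors in dimension $\lceil4\eta^{-2}\ln k\rceil$ whose pairwise inner products have absolute value at most $\eta$. For Theorem~\ref{thm:lower}, let $\mathcal{C}\subset\R^m$ consist of $b$ such vectors, and use the junction of Lemma~\ref{lem:junction}. For Theorem~\ref{thm:logistic}, use \eqref{eq:binary}.

Identify the $b$ labels with the words in $\mathcal{C}^\ell$. We give each word $v$ over $\mathcal{C}$ of length less than $J$ a letter $\pi(v)\in\mathcal{C}$, as follows. Write $v=v'v''$, where $|v'|$ is a multiple of $\ell$ and $|v''|<\ell$. Then $v'$ is a vertex of the labeled tree, and $\pi(v)$ is letter number $|v''|+1$ of its label. Let $v_0$ be the empty word, and let $e_t=\pi(v_{t-1})$ and $v_t=v_{t-1}e_t$. The word $v_J$ spells out the labels on the path.

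For $1\le t\le J$, let $p^t$ and $q^t$ be the profiles of the group assigned to level $\lceil t/\ell\rceil$. Put $c_t=\sum_iq_i^t$ and $Z=\sum_tc_t$. Then $C_1c_t\le1/2$ and $Z\le2\ell(R+1)/Q$. Since $\log_2b=O(\ln(2(R+1)NB))$, a small enough $c_0$ ensures in both theorems that
\begin{equation}\label{eq:Z}
4C_1Z\le\tfrac12\ln(1/\epsilon).
\end{equation}

\emph{Step 2: The objectives.} There are at most $2b^T$ words of length at most $J$. Give them unit vectors $\zeta_v\in\R^{m'}$, where $m'=\lceil4\eta^{-2}\ln(2b^T)\rceil$, whose pairwise inner products have absolute value at most $\eta$. The variable is $x=(X_1,\ldots,X_J)$ with $X_t\in\R^{m\times m'}$. Its dimension $n=Jmm'$ is polynomial in $T$ and $\log b$, as claimed. For $|v|=t-1$ and $e\in\mathcal{C}$, define the affine functions
\[
w_v(x)=X_t\zeta_v,\qquad s_{ve}(x)=e^TX_t\zeta_v,\qquad s_{v_0}(x)=1.
\]
Let
\[
\Phi_t=\sum_{|v|=t-1}\varphi_{\pi(v)}(s_v,w_v),\qquad H_t=\sum_{|v|=t-1}H(s_v,w_v),\qquad\Psi=\sum_{|v|=J}\bigl(s_v-\tfrac14\bigr)_+.
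\]
Define the weights
\[
\beta_1=1,\qquad\beta_{t+1}=\beta_t\,\frac{1-C_1c_t}{1+3\theta+C_1c_{t+1}}\quad(1\le t<J),\qquad\beta=\frac{\beta_J}4.
\]
They satisfy $\beta_t\le1$ and $\beta\ge e^{-3-3C_1Z}/4$. Before smoothing, node $i$ holds
\[
f_i^\circ=\sum_{t=1}^J\beta_t\bigl[(p_i^t-q_i^t)\Phi_t+q_i^tH_t\bigr]+\frac\beta N\Psi.
\]
These functions are convex and nonnegative. For $j\in\mathcal{N}_i$, the function
\[
\sigma_{ij}f_i^\circ-f_j^\circ=\sum_t\beta_t\bigl[(\sigma_{ij}p_i^t-p_j^t)\Phi_t+(\sigma_{ij}q_i^t-q_j^t)(H_t-\Phi_t)\bigr]+(\sigma_{ij}-1)\frac\beta N\Psi
\]
is convex by (J1) and the definition of a profile.

Only the $\Phi_t$ depend on the labels, and $\Phi_t$ depends on level $\lceil t/\ell\rceil$ alone. Since $p^t=q^t$ on the group assigned to that level, the objectives of a group do not depend on the levels assigned to it.

\emph{Step 3: Near-minimizers reveal the path.} Let $x^\pi$ have the blocks $X_t=e_t\zeta_{v_{t-1}}^T$, so that $\|x^\pi\|^2=J$. At $x^\pi$, the word $v_{t-1}$ has $(s,w)=(1,e_t)$. Every word $v$ off the path has $|s_v|\le\eta$, or possibly $s_v=-1$ in the binary case. If $|v|<J$, it also has $\|w_v\|\le\eta$. Thus all terms off the path vanish at $x^\pi$, and $F^\circ=\sum_if_i^\circ$ satisfies
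\begin{equation}\label{eq:value}
F^\circ=\sum_t\beta_t(\Phi_t+c_tH_t)+\beta\Psi,\qquad F^\circ(x^\pi)\le C_1Z+\tfrac34\beta.
\end{equation}

For arbitrary $x$, let $d_t=(1-s_{v_t}(x))_+$, so that $d_0=0$. Let $\Psi'(x)$ be the sum of the terms of $\Psi(x)$ with $v\ne v_J$. By (J2), (J3), and the nonnegativity of all the terms,
\begin{align*}
\Phi_t(x)-\Phi_t(x^\pi)&\ge d_t-(1+3\theta)d_{t-1},\\
H_t(x)-H_t(x^\pi)&\ge-C_1(d_{t-1}+d_t),\\
\Psi(x)-\Psi(x^\pi)&\ge-d_J+\Psi'(x).
\end{align*}
Add these inequalities with the weights in \eqref{eq:value}. The coefficients of $d_1,\ldots,d_{J-1}$ cancel by the choice of the $\beta_t$. The coefficient of $d_J$ is $\beta_J(1-C_1c_J)-\beta\ge\beta$. Hence
\[
F^\circ(x)-F^\circ(x^\pi)\ge\beta\bigl(d_J+\Psi'(x)\bigr).
\]
If the left-hand side is at most $\beta/4$, then $s_{v_J}(x)\ge3/4$, while $s_v(x)\le1/2$ for every other word of length $J$. In that case, $x$ determines $v_J$.

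\emph{Step 4: Smoothing.} For Theorem~\ref{thm:lower}, obtain $\tilde f_i$ by convolving $f_i^\circ$ with a Gaussian of covariance $r^2I$. For Theorem~\ref{thm:logistic}, obtain it by replacing every hinge $t_+$ with $r\ln(1+e^{t/r})$. In both cases, $\tilde f_i$ and $\sigma_{ij}\tilde f_i-\tilde f_j$ are smooth and convex.

Each $f_i^\circ$ is a sum of $O(b^T)$ terms that are $O(1)$-Lipschitz. It follows that
\[
0\le\tilde f_i-f_i^\circ\le O(b^Tr\sqrt n),\qquad\|\nabla\tilde f_i\|=O(b^T),\qquad\|\nabla^2\tilde f_i\|=O(b^T/r).
\]
Choose $r$ to be a small constant multiple of $\beta/(Nb^T\sqrt n)$, so that $\sum_i(\tilde f_i-f_i^\circ)\le\beta/16$. Define
\[
f_i(x)=\nu\Bigl(\tilde f_i(x)+\frac\beta{16NJ}\|x\|^2\Bigr),\qquad\nu=e^{-C_1Z}.
\]
None of these parameters depends on the labels. Assumptions~\ref{as:f} and~\ref{as:sim} hold on $\R^n$. In the binary case, the objectives have the form stated in Theorem~\ref{thm:logistic}, because the weights of each hinge form a profile.

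We have $F\ge\nu F^\circ$ and $F^*\le F(x^\pi)\le\nu(F^\circ(x^\pi)+\beta/8)$. Since $f_i\ge0$, \eqref{eq:value} gives $V^0\le F^*\le\nu(1+C_1Z)\le1$. By \eqref{eq:Z} and $\epsilon\le10^{-6}$,
\[
\frac{\nu\beta}8\ge\frac{e^{-3-4C_1Z}}{32}\ge\frac{\sqrt\epsilon}{643}\ge\epsilon.
\]
Therefore $F(x)-F^*\le\epsilon$ implies $F^\circ(x)-F^\circ(x^\pi)\le\beta/4$, and any such $x$ determines $v_J$. As $T\log b=O(n)$, the estimates above also place these problems in $\mathcal{F}(n,M)$ with $\log M=O(n+\log(N/\epsilon))$.

\emph{Step 5: Simulation.} Consider an $R$-round all-to-all protocol. In the game of Appendix~\ref{app:pointer}, player $(k-1)L+l$ can compute the objectives of all the nodes in $S_l$, by Step~2. For $k\le R$, this player writes the messages that those nodes send in round $k$. They depend only on these objectives, the random seed, and the messages of earlier rounds, and they occupy at most $C=N^2B$ bits. Players $RL+1,\ldots,T-1$ write nothing.

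Since $1\in S_L$, player $T$ can compute $\hat x$. This player picks a word $v$ of length $J$ that maximizes $s_v(\hat x)$ and outputs its last $\ell$ letters. By Step~4, the guess is correct whenever $F(\hat x)-F^*\le\epsilon$. By Lemma~\ref{lem:pointer}, this event has probability less than $1/4$ for random labels, and hence also for some fixed labeling. Both theorems follow.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $R+1\le c_0Q\ln(1/\epsilon)$, and let $P$ be any polynomial. In Theorem~\ref{thm:lower}, both $n$ and $\log M$ grow polylogarithmically in $B$. Thus $P(n,\log M)\le B$ for large $B$, and no $R$-round protocol with messages of that length succeeds. This proves the lower bound.

For the upper bounds, apply Theorem~\ref{thm:rate} with accuracy $\epsilon/2$. It requires $k=O(T\chi K\ln(1/\epsilon))$ iterations, followed by $\Delta$ rounds to collect $\hat x$ (one round in the all-to-all variant). With the all-pairs weights, an iteration takes $2\Delta$ rounds, or two rounds in the all-to-all variant. With the local weights, it takes two rounds, and $T\chi$ is bounded in terms of the graph alone.

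It remains to round the messages. On $\mathcal{F}(n,M)$, the maps $\nabla f_i$ and $(\nabla f_i)^{-1}$ are $M$-Lipschitz, their values at the origin have norm at most $M^2$, and all the weights are at most $1$. Suppose that every transmitted vector is rounded with error at most $\varrho\le1$. By induction, all vectors in the first $k$ iterations have norm at most $(NM)^{O(k)}$ and differ from their exact counterparts by at most $\varrho(NM)^{O(k)}$. On a ball of that radius, $F$ is $(NM)^{O(k)}$-Lipschitz. Hence $O(k\log(NM)+\log(n/\epsilon))$ bits per coordinate change $F(\hat x)$ by at most $\epsilon/2$. Since $k$ does not depend on $n$ or $M$, the messages have polynomial length.

The statements for a fixed graph now follow from $Q\ge K/N$ and \eqref{eq:Krad}.

\end{document}
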